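# How Smooth Can the Curves Be? Eigenvalue Ratios in Factor Models for High-dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of factors in a high-dimensional functional time series is estimated in practice by minimizing the ratio of consecutive eigenvalues of an integrated autocovariance matrix, over a fixed fraction of all $p$ eigenvalues. For vector data this search fails once $p$ is much larger than the sample size $n$. We show that for curves its validity is decided by smoothness. If the Karhunen–Loève eigenvalues $\lambda_i$ of the idiosyncratic curves satisfy $\inf_i\lambda_{i+1}/\lambda_i>0$, the estimator is consistent with no ridge correction, even for exponentially large $p$. For the unweighted matrix, this condition is also necessary for consistency in every dimension. For the randomly weighted matrix of Guo, Qiao, Wang and Wang and smooth Gaussian curves, we find the order of all noise eigenvalues in the search range simultaneously. Consistency then becomes a question about gaps in the set $\{\log\lambda_i+\log\lambda_l\}$. When $-\log\lambda_i\asymp i^\gamma$ and $p\asymp n^\alpha$ with $\alpha>1$, the critical exponent is $\gamma=1$ without the weight and, generically, $\gamma=\min\{2,\alpha/(\alpha-1)\}$ with it. For heat-kernel covariances, long gaps between sums of two squares can make the weighted estimator inconsistent.

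*Keywords:* Eigenvalue ratio; Functional time series; Number of factors; Random projection; Sumset; Weight matrix.

## 1 Introduction

Large panels of serially dependent curves, such as mortality profiles across regions or intraday returns across assets, are often summarized by a few common components. Guo, Qiao, Wang and Wang (2021), henceforth GQWW, model a $p$-vector of curves as
$$Y_t(\cdot)=AX_t(\cdot)+\varepsilon_t(\cdot),\qquad t=1,\dots,n,\tag{1}$$
with $r$ functional factors $X_t$ and a $p\times r$ loading matrix $A$. They integrate the autocovariance functions at $k_0$ lags against a weight built from $q$ random projections. They then estimate $r$ by the position of the smallest of the first $0.75p$ eigenvalue ratios of the resulting matrix.

It is not obvious that this should work. One of their designs has $n=100$, $p=200$, $q=12$ and $k_0=4$, so the search covers 150 ratios. For scalar observations the weighted matrix would have rank at most $qk_0=48$, the unweighted one would have rank at most 99, and the rule would return the rank. The rule must therefore be drawing on the infinite dimension of the curves. Yet very smooth curves are nearly finite-dimensional. We ask how smooth the curves may be, and whether the random weight changes the answer.

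The existing theory of ratio estimators handles the noise eigenvalues in two ways. The first modifies the rule. A ridge is added to each eigenvalue by Xia et al. (2015), Chang et al. (2015), Han et al. (2022) and Qiao et al. (2025), and the ratios are thresholded by Li et al. (2017). The consistency theorem of GQWW is of this kind, while their numerical work uses the uncorrected rule. The second way restricts the search. Ahn and Horenstein (2013) treat sample covariances with a cap below $\min(n,p)$. For autocovariances, Lam and Yao (2012) establish a drop at $r$ and leave the later ratios as a conjecture. Zhang et al. (2024) control a fixed number of later ratios for a variant of the rule. To our knowledge, no earlier result covers the uncorrected rule for curves over the range used in practice, or relates its validity to smoothness.

Our contributions are as follows. First, when the eigenvalues of the idiosyncratic curves decay at most geometrically, we show that the noise spectrum has no large multiplicative gap in the search range. This gives consistency with or without the weight, allowing weak factors and non-Gaussian, nonseparable, strongly cross-correlated noise. Second, we show that the decay condition is necessary for the unweighted rule to work in every dimension. Third, for smooth Gaussian curves we identify the noise spectrum of the weighted matrix up to bounded factors. For $-\log\lambda_i\asymp i^\gamma$ and $p\asymp n^\alpha$, we obtain the following critical values of $\gamma$.

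| | $\alpha<1$ | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| Unweighted | $\infty$ | $1$ | $1$ |
| Randomly weighted | $2$ | $2$ | $\alpha/(\alpha-1)$ |

Above the critical value the rule overestimates $r$ with probability tending to one. Below it the rule is consistent, in the second row for almost every eigenvalue sequence in the sense of Theorem 5.

Section 2 describes the estimators. Section 3 gives the general theory, and Section 4 treats very smooth curves. Section 5 discusses the scope of the results. The proofs are in the Supplementary Material.

**Notation.** We write $\|\cdot\|$ for Euclidean, $L_2$ and operator norms, $\|\cdot\|_{\rm F}$ for the Hilbert–Schmidt norm, and $|\xi|_m=(\mathbb E|\xi|^m)^{1/m}$. The $j$th largest eigenvalue and singular value are $\nu_j(\cdot)$ and $s_j(\cdot)$. The column space is $\mathcal C(\cdot)$, and $\preceq$ is the Loewner order. We write $a_n\asymp_{\rm p}b_n$ if $a_n/b_n$ and $b_n/a_n$ are both $O_{\rm p}(1)$. Positive constants $c,C$ may change from line to line. Throughout, $n\to\infty$ and $p=p_n\to\infty$.

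## 2 Methodology

### 2.1 Model Setup and Estimation Procedure

Let the curves be defined on $\mathcal U=[0,1]$. Fix $r\ge1$, $k_0\ge1$, $q\ge r$ and $c_r\in(0,1)$, and put $J=\lfloor c_rp\rfloor$. Define
$$\widehat\Sigma^{(k)}(u,v)=\frac1{n-k}\sum_{t=1}^{n-k}\{Y_{t+k}(u)-\bar Y(u)\}\{Y_t(v)-\bar Y(v)\}^{\rm T}.$$
Let $Q$ be a $p\times q$ matrix of independent $N(0,1/p)$ variables, independent of the data. The weight of GQWW, which does not depend on the scale of $Q$, is
$$\widehat W(v)=Q\{Q^{\rm T}\widehat\Sigma^{(0)}(v,v)Q\}^{-1}Q^{\rm T}.$$
Their weighted and unweighted matrices are
$$\widehat M=\sum_{k=1}^{k_0}\iint\widehat\Sigma^{(k)}(u,v)\widehat W(v)\widehat\Sigma^{(k)}(u,v)^{\rm T}du\,dv,\qquad \widehat M_1=\sum_{k=1}^{k_0}\iint\widehat\Sigma^{(k)}(u,v)\widehat\Sigma^{(k)}(u,v)^{\rm T}du\,dv.$$
With $\hat\nu_j=\nu_j(\widehat M)$ and $\hat\nu_{1,j}=\nu_j(\widehat M_1)$, we study
$$\hat r=\arg\min_{1\le j\le J}\hat\nu_{j+1}/\hat\nu_j,\qquad \hat r_1=\arg\min_{1\le j\le J}\hat\nu_{1,j+1}/\hat\nu_{1,j},\tag{2}$$
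where $0/0=1$. An estimator is *consistent* if it equals $r$ with probability tending to one. It *overestimates* if it exceeds $r$ with probability tending to one.

### 2.2 The Origin of the Noise Eigenvalues

Expand the idiosyncratic curves as
$$\big(\varepsilon_1(u),\dots,\varepsilon_n(u)\big)=\sum_{i\ge1}\lambda_i^{1/2}E_i\,\phi_i(u),\tag{3}$$
where the $\phi_i$ are orthonormal and the $E_i$ are $p\times n$ score matrices.

The following informal picture guides the proofs. Each $E_i$ brings new random directions into the matrix at a scale proportional to $\lambda_i$. If these scales are close together, no large gap can open among the noise eigenvalues. With the weight, the integral over $v$ supplies a second copy of the same scales, so the relevant numbers are the products $\lambda_i\lambda_l$. These can be closely spaced even when the $\lambda_i$ are not. Without the weight and with $p\gg n$, the second copy is largely lost, because the Gram matrix of the $n$ observations is too well conditioned.

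## 3 Theoretical Properties

We use the following conditions, where $c_0$ and $C_0$ are positive constants.

**Condition 1.** (i) $\{X_t\}$ is a centred, strictly stationary and ergodic sequence of continuous curves. Its law does not depend on $(n,p)$, and $\mathbb E\sup_u\|X_t(u)\|^2<\infty$. (ii) The matrix $\sum_{k=1}^{k_0}\iint\Sigma^{(k)}_{xx}(u,v)\Sigma^{(k)}_{xx}(u,v)^{\rm T}du\,dv$ is nonsingular, where $\Sigma_{xx}^{(k)}(u,v)={\rm Cov}\{X_{t+k}(u),X_t(v)\}$. (iii) $s_1^2(A)\asymp s_r^2(A)\asymp p^{1-\delta}$ for some $\delta\in[0,1]$.

**Condition 2.** In (3), $\lambda_1\ge\lambda_2\ge\dots>0$ is summable, $(\lambda_i,\phi_i)$ does not depend on $(n,p)$, and $E_i=\Sigma_i^{1/2}\Xi_iT_i^{1/2}$. Moreover:

(i) The entries of all the $\Xi_i$ are independent of each other and of $\{X_t\}$, with mean zero, variance one and sub-Gaussian norm at most $C_0$.

(ii) $\Sigma_i\succeq c_0I_p$, ${\rm tr}\,\Sigma_i\le C_0p$ and $c_0I_n\preceq T_i\preceq C_0I_n$.

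(iii) $\sigma_p=\sup_i\|\Sigma_i\|$ satisfies $\sigma_p\log p=O(p)$. Either $T_i=I_n$ for all $i$, or $n\sigma_p=O(p)$.

Condition 1 requires no mixing rate and only two moments. Condition 2 combines the noise model of Ahn and Horenstein (2013) with the partial separability of Zapata et al. (2022). The cross-sectional covariance may change with $i$, and for white noise its norm may be as large as $p/\log p$.

**Condition 3.** $\rho=\inf_i\lambda_{i+1}/\lambda_i>0$.

**Condition 4.** $\inf_v\sum_i\lambda_i\phi_i(v)^2>0$, and $\sum_i\lambda_i\{\phi_i(u)-\phi_i(v)\}^2\le C_0|u-v|^{\beta_0}$ for some $\beta_0>0$.

Condition 3 covers polynomial and geometric decay. Condition 4 serves only to control $\widehat W$, and under it we take continuous versions of the curves.

**Theorem 1.** *Let Conditions 1–4 hold and $\log p=O(n)$. Then:*

*(i) $\hat\nu_j\asymp_{\rm p}p^{1-2\delta}+p/n$ for $j\le r$, and $\hat\nu_{r+1}\asymp_{\rm p}p/n$;*

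*(ii) $\max_{j\le J,\,j\ne r}\hat\nu_j/\hat\nu_{j+1}=O_{\rm p}(1)$.*

*In particular, $\hat r$ is consistent if $p^{2\delta}=o(n)$.*

**Theorem 2.** *Let Conditions 1–3 hold, $\sigma_p=O(p^{1-\delta})$ and $p^\delta=o(n)$. Then:*

*(i) $\hat\nu_{1,j}\asymp_{\rm p}p^{2-2\delta}$ for $j\le r$, and $\hat\nu_{1,r+1}\asymp_{\rm p}p^{2-\delta}/n$;*

*(ii) $\max_{j\le J,\,j\ne r}\hat\nu_{1,j}/\hat\nu_{1,j+1}=O_{\rm p}(1)$.*

*In particular, $\hat r_1$ is consistent.*

**Remark 1.** (i) Part (ii) of each theorem bounds about $c_rp$ ratios at once with no logarithmic loss, although the eigenvalues may be exponentially small in a power of $p$. For $\delta=0$, Theorem 2 places no upper bound on $p$.

(ii) The weighted ratio at $r$ tends to zero if and only if $p^{2\delta}=o(n)$, which is the growth condition of GQWW. The unweighted ratio needs only $p^\delta=o(n)$. For weak factors, a fixed number of random projections thus squares the sample size needed for a drop to appear.

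(iii) The proofs of GQWW assign the order $p^{2-2\delta}$ to the leading eigenvalues of $\widehat M$. The discrepancy arises because $\nu_r(A^{\rm T}QQ^{\rm T}A)$ is of order $p^{-\delta}$ rather than $p^{1-\delta}$. Their order $p^{2\delta}/n$ for the ratio at $r$ is unaffected. However, a ridge added to the eigenvalues must be $o(p^{1-2\delta})$ if the drop is to survive.

(iv) Some restriction on serial correlation is needed. Take $r=1<q$, and let the factor and the $p$ noise series be independent copies of a Gaussian process whose scores are AR(1) with a common nonzero coefficient. For fixed $p$, $\widehat M$ converges to a matrix of rank $q$. Hence $\hat r$ overestimates if $p$ grows slowly enough.

## 4 Very Smooth Curves

To see what happens without Condition 3, we consider strong factors and independent Gaussian noise.

**Condition 5.** $\delta=0$, and every $E_i$ has independent $N(0,1)$ entries.

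**Theorem 3.** *Let Conditions 1, 2 and 5 hold.*

*(i) If $p=o(n)$, then $\hat r_1$ is consistent.*

*(ii) If some $i=i_n$ with $1\le i\le c_rp/(2n)$ satisfies $\lambda_{i+1}+(n/p)\sum_{l>i}\lambda_l=o(n^{-4r-7}\lambda_i)$, then $\hat r_1$ overestimates.*

*(iii) $\hat r_1$ is consistent along every sequence $p_n\to\infty$ if and only if Condition 3 holds.*

For the weighted matrix, the smoothness of the factors also matters. We take them to be as smooth as the noise.

**Condition 6.** (i) $(X_1(u),\dots,X_n(u))=\sum_i\lambda_i^{1/2}F_i\phi_i(u)$, where the $F_i$ are independent Gaussian $r\times n$ matrices with $\|{\rm Cov}({\rm vec}\,F_i)\|\le C_0$. (ii) $\sum_{l\ge i}\lambda_l\le C_0\lambda_i$ for all $i$.

Let $\omega_1\ge\omega_2\ge\cdots$ list the products $\lambda_i\lambda_l$ over all ordered pairs $(i,l)$, each repeated $qk_0$ times. Put
$$L_p=\max\{l:\lambda_1\lambda_l\ge\omega_{J+1}\},\qquad \varrho_p=\min_{r<j\le J}\omega_{j+1}/\omega_j.$$

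**Theorem 4.** *Let Conditions 1, 2 and 4–6 hold, and $L_p\log p=O\{\min(n,p)\}$. Then $\hat\nu_j\asymp_{\rm p}p$ for $j\le r$, and*
$$\max_{r<j\le J+1}\Big|\log\frac{n\hat\nu_j}{p\,\omega_j}\Big|=O_{\rm p}(1).$$
*Consequently, $\hat r$ is consistent if $n\varrho_p\to\infty$, and overestimates if $n\varrho_p\to0$.*

**Remark 2.** The quantity $-\log\varrho_p$ is the longest gap in the relevant part of the sumset $\{\log\lambda_i+\log\lambda_l\}$. The rule succeeds or fails according to whether that gap is shorter or longer than $\log n$, up to a bounded additive term.

We now specialize to
$$\lambda_{i+1}=\exp(-\tau a_i),\qquad a_i=(i+\zeta_i)^\gamma,\qquad i\ge0,\tag{4}$$
where $\tau,\gamma>0$ and $\zeta=(\zeta_i)\in[0,1)^{\infty}$. "Almost every $\zeta$" refers to the product of uniform measures. Let $\gamma^*(\alpha)=2$ for $\alpha\le2$, and $\gamma^*(\alpha)=\alpha/(\alpha-1)$ for $\alpha>2$.

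**Theorem 5.** *Let Conditions 1, 2, 4, 5 and 6(i) hold with (4), and let $p\asymp n^\alpha$ for some $\alpha>0$.*

*(i) For every $\zeta$, $\hat r_1$ is consistent if $\gamma\le1$ or $\alpha<1$, and overestimates if $\gamma>1$ and $\alpha>1$.*

*(ii) For every $\zeta$, $\hat r$ is consistent if $\gamma\le1$, and overestimates if $\gamma>\gamma^*(\alpha)$. If $\gamma<\gamma^*(\alpha)$, then $\hat r$ is consistent for almost every $\zeta$.*

*(iii) Let $\zeta=0$ and $\alpha<2$. Then $\hat r$ is consistent if $\gamma\le3/2$, and overestimates if $\gamma=2$ and $\alpha\tau>449/390$.*

**Remark 3.** (i) For $\alpha>1$ and $1<\gamma<\gamma^*(\alpha)$, the random weight generically turns an inconsistent rule into a consistent one. This benefit should be set against the cost in Remark 1(ii).

(ii) With $\zeta=0$, $\gamma=2$ and the cosine basis, the noise covariance is a Neumann heat kernel. The sumset is then a multiple of the set of sums of two squares. The constant in part (iii) comes from Kalmynin and Konyagin (2019), who sharpen Richards (1982).

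## 5 Discussion

For curves with polynomial or geometric eigenvalue decay, the uncorrected rule (2) is justified far beyond the range in which it can be used for vectors. For much smoother curves it can mistake a gap caused by smoothness for the end of the factor spectrum. Theorem 4 also indicates a remedy. Under its conditions, a smaller cap $J'>r$ gives consistency whenever $n\min_{r<j\le J'}\omega_{j+1}/\omega_j\to\infty$.

The results are asymptotic and concern fully observed curves. Truncation to a finite basis creates a rank bound that the search must respect. The independence assumptions in Condition 2 are stronger than those of GQWW, and Section 4 is Gaussian. Theorem 5 does not settle all boundary cases. Nor does it cover the particular sequence $\zeta=0$ for $3/2<\gamma<2$. For $\alpha<2$, Theorem 4 reduces that case to a question on gaps between the numbers $i^\gamma+l^\gamma$, which we do not resolve.

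It would be of interest to carry the method over to the covariance-based estimator of Li et al. (2023), and to the data-dependent projections of Qiao et al. (2025).

# Supplementary Material

## S.1 Proofs of main theoretical results

Let $\mathcal Y(u)$, $\mathcal X(u)$ and $\mathcal E(u)$ be the matrices with columns $Y_t(u)$, $X_t(u)$ and $\varepsilon_t(u)$. Put $H=I_n-n^{-1}\mathbf 1\mathbf 1^{\rm T}$, $(S_k)_{st}=1\{s=t+k\}$ and $D_k=\frac n{n-k}HS_kH$. Then $\widehat\Sigma^{(k)}(u,v)=n^{-1}\mathcal Y(u)D_k\mathcal Y(v)^{\rm T}$. For large $n$ and $1\le k,k'\le k_0$,
$$\|D_k\|\le2,\qquad \max_t|(D_k)_{tt}|=O(n^{-1}),\qquad n^{-1}{\rm tr}(D_k^{\rm T}D_{k'})=1\{k=k'\}+O(n^{-1}).\tag{S.1}$$
For $y\perp\mathbf 1$, direct calculation gives
$$\|D_1y\|^2\ge\|y\|^2-(1+n^{-1})y_n^2,\qquad \|D_1^{\rm T}y\|^2\ge\|y\|^2-(1+n^{-1})y_1^2\ge n^{-2}\|y\|^2.\tag{S.2}$$

For matrix-valued functions $F,G$ with $n$ columns, define an operator from a Euclidean space into an $L_2$ space by
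$$\mathcal B(F,G)x=\big\{n^{-1}G(v)D_k^{\rm T}F(u)^{\rm T}x\big\}_{1\le k\le k_0,\ u,v\in\mathcal U}.$$
It is bilinear in $(F,G)$. For a matrix $R$ with $p$ rows, let $Z=R^{\rm T}\mathcal Y$ and
$$M_R=\mathcal B(\mathcal Y,Z)^*\mathcal B(\mathcal Y,Z)=\sum_k\iint\widehat\Sigma^{(k)}RR^{\rm T}\widehat\Sigma^{(k){\rm T}}.$$
We use Cauchy interlacing repeatedly. If $\mu_j$ are the eigenvalues of the compression of $M$ to a subspace of codimension at most $s$, then
$$\nu_{j+s}(M)\le\mu_j\le\nu_j(M).\tag{S.3}$$

### S.1.1 Proofs of Theorems 1 and 2

Let $\theta=p^{1-\delta}$. Take $R=Q$ for Theorem 1, and $R=\theta^{-1/2}I_p$ for Theorem 2. In the second case $\widehat M_1=\theta M_R$. The proof has five steps.

**Step 1.** We show that, under the conditions of Theorem 1, $\hat\nu_j\asymp_{\rm p}\nu_j(M_Q)$ uniformly in $j$.

For a unit vector $y\in\mathbb R^q$, put $f(v,y)=n^{-1/2}\|HZ(v)^{\rm T}y\|$, so that $f^2=y^{\rm T}Q^{\rm T}\widehat\Sigma^{(0)}(v,v)Qy$. Conditions 2 and 4 give, for each fixed $m$,
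$$\big|\,\|Q^{\rm T}\varepsilon_t(v)\|\,\big|_m\le C_m,\qquad \big|\,\|Q^{\rm T}\{\varepsilon_t(u)-\varepsilon_t(v)\}\|\,\big|_m\le C_m|u-v|^{\beta_0/2}.$$
Also $\mathbb E\|Q^{\rm T}A\|^2=O(1)$. By Kolmogorov's continuity criterion and Condition 1(i), the columns $Z_t$ of $Z$ satisfy $\mathbb E\sup_v\|Z_t(v)\|^2=O(1)$ and
$$\lim_{h\to0}\ \sup_{t,n}\ \mathbb E\sup_{|u-v|\le h}\|Z_t(u)-Z_t(v)\|^2=0.$$
Thus $\sup f=O_{\rm p}(1)$, and $f$ is stochastically equicontinuous.

At each fixed $(v,y)$, Lemma 2 and $\|Qy\|\to1$ give $f^2\ge c_0^2\inf_v\sum_i\lambda_i\phi_i(v)^2-o_{\rm p}(1)$. A finite net then gives $\inf f\ge c$ with probability tending to one. Hence $\widehat M$ lies between $M_Q/\sup f^2$ and $M_Q/\inf f^2$, which proves the claim.

**Step 2.** Let $B=\mathcal B(\mathcal E,Z)$. Let $B^{(i)}$ be obtained from $B$ by setting $E_i=0$ in both arguments. We show that for each $\epsilon>0$ there is a constant $\Lambda$ with the following property. For large $n$ and any deterministic set $I$ of at most $p$ indices, with probability at least $1-\epsilon$,
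$$\|B\|\le\Lambda(p/n)^{1/2},\qquad \|B-B^{(i)}\|\le\Delta_i:=\Lambda(\lambda_ip/n)^{1/2}\quad\text{for all }i\in I.\tag{S.4}$$

Take $m\ge2$ with $\log p\le m\le2\log p$. Since $m\sigma_p=O(p)$, Lemma 1 gives, for any $V$ independent of $E_i$,
$$\big|\,\|E_iV\|\,\big|_m\lesssim p^{1/2}\big|\,\|V\|\,\big|_m+\sigma_p^{1/2}\big|\,\|V\|_{\rm F}\big|_m.\tag{S.5}$$
For both choices of $R$ we have, uniformly in $l$,
$$\big|\,\|E_l^{\rm T}R\|\,\big|_m\lesssim n^{1/2},\qquad \sigma_p^{1/2}\big|\,\|E_l^{\rm T}R\|_{\rm F}\big|_m\lesssim(np)^{1/2}.\tag{S.6}$$
For $R=Q$, Lemma 1(ii) gives $|\,\|\Sigma_l^{1/2}Q\|_{\rm F}|_m\lesssim1$. Applied again given $Q$, with $m=O(n)$, it gives $|\,\|E_l^{\rm T}Q\|_{\rm F}|_m\lesssim n^{1/2}$. For $R=\theta^{-1/2}I_p$, use $\sigma_p\lesssim\theta$ together with
$$\big|\,\|E_l\|\,\big|_m\lesssim p^{1/2}+(n\sigma_p)^{1/2}\lesssim(n\theta)^{1/2},\qquad \big|\,\|E_l\|_{\rm F}\big|_m\lesssim(np)^{1/2}.$$

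Put $N_{il}^2=n^{-2}\sum_k\|E_iD_kE_l^{\rm T}R\|^2$. We claim that, uniformly in $i,l\ge1$,
$$|N_{il}|_m\lesssim(p/n)^{1/2}.\tag{S.7}$$
For $i\ne l$ this follows from (S.5) and (S.6). For $i=l$, split $\widetilde D=T_i^{1/2}D_kT_i^{1/2}$ into its diagonal and off-diagonal parts.

The columns of $\Xi_i$ are independent and centred. In the off-diagonal part, decoupling (de la Peña and Giné, 1999, Theorem 3.1.1) therefore replaces the second $\Xi_i$ by an independent copy, at the cost of a constant factor. The bound for $i\ne l$ then applies.

By the Cauchy–Schwarz inequality, the diagonal part contributes at most a constant times
$$n^{-1}\max_t|\widetilde D_{tt}|\,\{p^{1/2}+(n\sigma_p)^{1/2}\}\,n^{1/2}.$$
This is $O\{(p/n)^{1/2}\}$ under either alternative in Condition 2(iii), using (S.1) when $T_i=I_n$. This proves (S.7).

Next, $N_{i0}:=\|\mathcal B(E_i\phi_i,R^{\rm T}A\mathcal X)\|=\|E_iK_0^{1/2}\|$, where
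$$K_0=n^{-2}\sum_kD_k\Big(\int\mathcal X^{\rm T}A^{\rm T}RR^{\rm T}A\mathcal X\Big)D_k^{\rm T},\qquad {\rm tr}\,K_0=O_{\rm p}(n^{-1}).$$
Conditionally on $(\mathcal X,R)$, (S.5) gives $|N_{i0}|_m\lesssim(p\,{\rm tr}\,K_0)^{1/2}$. By bilinearity and the orthonormality of the $\phi_i$,
$$\|B\|\le\Big(\sum_i\lambda_iN_{i0}^2\Big)^{1/2}+\Big(\sum_{i,l}\lambda_i\lambda_lN_{il}^2\Big)^{1/2},$$
$$\lambda_i^{-1/2}\|B-B^{(i)}\|\le N_{i0}+\Big(\sum_l\lambda_lN_{il}^2\Big)^{1/2}+\Big(\sum_l\lambda_lN_{li}^2\Big)^{1/2}.$$
Minkowski's and Markov's inequalities now give (S.4). The maximum over $I$ costs only a factor $p^{1/m}\le e$.

**Step 3.** We show that each $E_i$ contributes a new direction at the scale $\Delta_i$.

Extend $\{\phi_i\}$ to an orthonormal basis of $L_2(\mathcal U)$, and choose a basis element $\psi$ and a unit vector $y$ as follows. If $R=Q$, take $\psi=\phi_1$ and $y=e_1$. Otherwise choose $\psi$ with ${\rm Var}\langle X_{t1},\psi\rangle>0$, and take $y$ proportional to $A(A^{\rm T}A)^{-1}e_1$. In this case $A^{\rm T}Ry$ is a multiple of $e_1$ with length of order one.

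Let $z=\int Z(v)^{\rm T}y\,\psi(v)\,dv$. In both cases, Lemma 2 and the ergodic theorem give $\|Hz\|^2\ge cn$ with probability tending to one. Since $(Hz)_n=O_{\rm p}(1)$, (S.2) gives $\mathbb P(\|D_1z\|^2\ge c_1n)\to1$ for some $c_1>0$.

Consider $i$ with $\phi_i\ne\psi$, so that $z$ does not involve $E_i$. Put $h_i=n^{-1}\lambda_i^{1/2}E_iD_1z$. The inner product of the lag-one component of $Bx$ with the unit vector $\phi_i(u)\psi(v)y$ is $h_i^{\rm T}x$. For $B^{(i)}x$ the same inner product is zero. Hence
$$\|Bx\|\ge|h_i^{\rm T}x|\quad\text{for all }x,\qquad \|h_i\|\le\|B-B^{(i)}\|.\tag{S.8}$$

Let $P$ be a projection of rank at least $p-r-J$, determined by the variables other than $\Xi_i$. Given those variables, $E_iD_1z=\|T_i^{1/2}D_1z\|\,\Sigma_i^{1/2}\xi$, where $\xi$ has independent standardized sub-Gaussian coordinates. Since $P\Sigma_iP\succeq c_0P$, we have $\Sigma_i^{1/2}P\Sigma_i^{1/2}\succeq c_0P'$ for a projection $P'$ of the same rank. On the event $\|D_1z\|^2\ge c_1n$, Lemma 1(iii) therefore gives
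$$\|Ph_i\|\ge\eta\Delta_i\tag{S.9}$$
with conditional probability at least $1-2e^{-cp}$. Here $\eta\in(0,1]$ depends on $\Lambda$, but not on $i$ or $n$.

**Step 4.** Restrict $B$ and $B^{(i)}$ to $\mathcal C(A)^\perp$, and let $s_j$ be the singular values of the restricted $B$. We show that
$$\max_{j\le J}s_j/s_{j+1}=O_{\rm p}(1),\qquad s_1^2\asymp_{\rm p}p/n.\tag{S.10}$$

Fix $i_1$ such that $\phi_i\ne\psi$ for all $i\ge i_1$. Let $i_{\ell+1}$ be the least $i$ with $\Delta_i<\eta^2\Delta_{i_\ell}/18$, and write $b_\ell=\Delta_{i_\ell}$. Condition 3 gives
$$b_{\ell+1}\ge\rho^{1/2}\eta^2b_\ell/18.\tag{S.11}$$
The intervals $W_\ell=[\eta b_\ell/2,\ 9b_\ell/\eta]$ are disjoint.

Let $j_\ell$ be the number of singular values of $B^{(i_\ell)}$ that exceed $8b_\ell/\eta$. Let $P_\ell$ project onto the span of its other right singular vectors. With probability at least $1-\epsilon-o(1)$, (S.4) holds for $I=\{i_1,\dots,i_p\}$, and (S.9) holds for $(i_\ell,P_\ell)$ whenever $\ell\le p$ and $j_\ell\le J$. On this event, each $\ell\le p$ satisfies one of the following:

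(a) $j_\ell\le J$, and $W_\ell$ contains some $s_j$, by (S.8) and Lemma 3;

(b) $j_\ell>J$, and $s_{J+1}\ge(8/\eta-1)b_\ell\ge\eta b_\ell/2$, by Weyl's inequality.

There are only $p-r$ singular values, so (b) holds for some $\ell\le p$.

Fix $j\le J$, and let $\ell$ be the first index with $s_{j+1}\ge\eta b_\ell/2$. If $\ell=1$, then $s_j/s_{j+1}$ is bounded by (S.4). If $\ell>1$, then (b) fails at $\ell-1$. So $W_{\ell-1}$ contains a singular value, which must exceed $s_{j+1}$. Thus $s_j\le9b_{\ell-1}/\eta$, and (S.11) bounds $s_j/s_{j+1}$.

Finally, either alternative at $\ell=1$ gives $s_1\ge\eta b_1/2$. This proves (S.10).

**Step 5.** We combine these bounds with the signal. Write
$$\mathcal B(\mathcal Y,Z)=\mathcal B(\mathcal X,R^{\rm T}A\mathcal X)A^{\rm T}+\mathcal B(\mathcal X,R^{\rm T}\mathcal E)A^{\rm T}+B.$$
By independence, $\mathbb E\|\mathcal B(\mathcal X,R^{\rm T}\mathcal E)\|_{\rm F}^2\lesssim n^{-1}\sup_l\mathbb E\,{\rm tr}(R^{\rm T}\Sigma_lR)\lesssim p/(n\theta)$. So the last two terms have norm $O_{\rm p}\{(p/n)^{1/2}\}$.

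By the ergodic theorem, $\mathcal B(\mathcal X,\mathcal X)^*\mathcal B(\mathcal X,\mathcal X)$ converges to the matrix in Condition 1(ii). Also, $Q^{\rm T}A=p^{-1/2}G(A^{\rm T}A)^{1/2}$ for a $q\times r$ standard Gaussian matrix $G$. The first term therefore has $r$ nonzero squared singular values, each $\asymp_{\rm p}\chi$. Here $\chi=p^{1-2\delta}$ if $R=Q$, and $\chi=\theta$ otherwise. Weyl's inequality gives
$$\nu_{r+1}(M_R)=O_{\rm p}(p/n),\qquad \nu_1(M_R)=O_{\rm p}(\chi+p/n),\qquad \chi=O_{\rm p}\{\nu_r(M_R)+p/n\}.\tag{S.12}$$

The $s_j^2$ are the eigenvalues of the compression of $M_R$ to $\mathcal C(A)^\perp$. By (S.3) and (S.10), $\nu_{r+1}(M_R)\ge s_{r+1}^2\asymp_{\rm p}p/n$, and
$$\max_{r<j\le J}\frac{\nu_j(M_R)}{\nu_{j+1}(M_R)}\le\max_{r<j\le J}\frac{s_{j-r}^2}{s_{j+1}^2}=O_{\rm p}(1).$$
Together with (S.12) and Step 1, this proves both theorems. $\square$

Neither Step 1 nor (S.12) uses Condition 3. Under the conditions of the corresponding theorems in Section 4, we therefore have, for $j\le r$,
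$$\hat\nu_j\asymp_{\rm p}p,\quad \hat\nu_{r+1}=O_{\rm p}(p/n),\qquad \hat\nu_{1,j}\asymp_{\rm p}p^2,\quad \hat\nu_{1,r+1}=O_{\rm p}(p^2/n).\tag{S.13}$$

### S.1.2 Proof of Theorem 3

Let $G_l$ be the $(p-r)\times n$ standard Gaussian matrix of coordinates of $E_l$ in $\mathcal C(A)^\perp$. The compression of $\widehat M_1$ to this space is $\sum_l\lambda_lG_lK_1G_l^{\rm T}$, with eigenvalues $\mu_j$, where for every $l$
$$K_1=n^{-2}\sum_kD_k\Big(\int\mathcal Y^{\rm T}\mathcal Y\Big)D_k^{\rm T}\succeq n^{-2}\lambda_lD_1G_l^{\rm T}G_lD_1^{\rm T}.$$
Also $K_1\mathbf 1=0$ and ${\rm tr}\,K_1=O_{\rm p}(p/n)$. The lower bounds below hold with probability tending to one.

(i) By (S.2), $D_1$ has at least $n-2$ singular values of size at least one. Since $p=o(n)$, Lemma 1(iv) gives $K_1\succeq cn^{-1}P$, where $P$ is the rank $p-r$ projection onto $\mathcal C(D_1G_2^{\rm T})$. As $P$ is independent of $G_1$, Lemma 4 gives $\hat\nu_{1,J+1}\ge\mu_{J+1}\ge cp/n$. By (S.13), $\hat\nu_{1,r+1}/\hat\nu_{1,J+1}=O_{\rm p}(p)=o_{\rm p}(n)$, while the ratio at $r$ is $O_{\rm p}(n^{-1})$. This proves (i).

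(ii) Here $n\le p/2$, so $G_1^{\rm T}G_1\succeq cpI_n$, and (S.2) gives $K_1\succeq cpn^{-4}H$. Put $j_0=i(n-1)$. The matrix $\sum_{l\le i}G_lHG_l^{\rm T}$ is Wishart with $j_0\le p/2$ degrees of freedom. Hence
$$\mu_{j_0}\ge c\lambda_ip^2n^{-4}.$$
The first $i$ terms of the compression have total rank at most $j_0$. By Lemma 1(i),
$$\mu_{j_0+1}\le\|K_1\|\,\Big\|\sum_{l>i}\lambda_lG_lG_l^{\rm T}\Big\|=O_{\rm p}\Big\{\frac pn\Big(p\lambda_{i+1}+n\sum_{l>i}\lambda_l\Big)\Big\}.$$
So (S.3) gives $\hat\nu_{1,j_0+r+1}/\hat\nu_{1,j_0}=o_{\rm p}(n^{-4(r+1)})$. The indices $j_0,\dots,j_0+r$ lie in $(r,J]$, and the smallest of their ratios is $o_{\rm p}(n^{-4})$.

The same lower bound with $i=1$ gives $\hat\nu_{1,r+1}\ge cp^2n^{-4}$, so $\hat\nu_{1,1}/\hat\nu_{1,r+1}=O_{\rm p}(n^4)$. This proves (ii).

(iii) Sufficiency follows from Theorem 2. If Condition 3 fails, choose $i_n$ with $\lambda_{i_n+1}\le e^{-n}\lambda_{i_n}$, and then choose $p_n$ so large that (ii) applies. $\square$

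### S.1.3 Proof of Theorem 4

By Step 1 of Section S.1.1 and (S.13), it suffices to study $\nu_j(nM_Q)$ for $j>r$. Condition on a value of $Q$ for which $\|Q^{\rm T}Q-I_q\|\le0.1$ and the singular values of $Q^{\rm T}A$ lie in $[C^{-1},C]$. For large $C$ and $n$, this event has probability arbitrarily close to one.

Put $d=qk_0$ and $\mathcal Z_l=Q^{\rm T}(AF_l+E_l)$. Define the $n\times d$ matrices $U_l=n^{-1/2}(D_1\mathcal Z_l^{\rm T},\dots,D_{k_0}\mathcal Z_l^{\rm T})$. Then
$$nM_Q=\sum_i\lambda_i(AF_i+E_i)K(AF_i+E_i)^{\rm T},\qquad K=\sum_l\lambda_lU_lU_l^{\rm T}.\tag{S.14}$$

**Step 1.** We show that for any $L=o(n)$, with probability tending to one,
$$\sum_{l'\ge l}\lambda_{l'}\|U_{l'}\|_{\rm F}^2\le C\lambda_l\quad(l\le n),\qquad \tfrac12\lambda_{\lceil j/d\rceil}\le\nu_j(K)\le C\lambda_{\lceil j/d\rceil}\quad(j\le dL).\tag{S.15}$$

The entries of the $\mathcal Z_l$ are jointly Gaussian, with covariance between $0.9I$ and $CI$. Lemma 1(ii) gives $|\,\|U_l\|_{\rm F}^2|_n\le C$. The first claim follows from Minkowski's inequality, Condition 6(ii), Markov's inequality and a union bound.

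Let $U=(U_1,\dots,U_L)$. For a unit vector $y$, write $Uy=\Gamma\,{\rm vec}(\mathcal Z_1,\dots,\mathcal Z_L)$. By (S.1), $\|\Gamma\|^2=O(n^{-1})$ and $\|\Gamma\|_{\rm F}^2=1+O(n^{-1})$, uniformly in $y$. Hence $\mathbb E\|Uy\|^2\ge0.8$. By Lemma 1(iii), $\|Uy\|^2$ is within $0.1$ of its mean with probability at least $1-2e^{-cn}$.

A $1/4$-net of size $9^{dL}$ gives $\|U^{\rm T}U-\mathbb EU^{\rm T}U\|\le0.2$, and so $U^{\rm T}U\succeq I/2$. Therefore $\nu_{dl}(K)\ge\lambda_l/2$ for $l\le L$. Removing the first $l-1$ terms of $K$ gives $\nu_{d(l-1)+1}(K)\le C\lambda_l$. This proves (S.15).

**Step 2.** We prove the lower bound. Let $\mu_j$ be the eigenvalues of the compression of $nM_Q$ to $\{\mathcal C(A)+\mathcal C(Q)\}^\perp$. The projections of the $E_i$ onto this space are independent of $K$. Given $K$, the compression has the law of $\sum_j\tilde\omega_jg_jg_j^{\rm T}$. Here the $g_j$ are independent standard Gaussian vectors, and $\tilde\omega_1\ge\tilde\omega_2\ge\cdots$ list the nonzero products $\lambda_i\nu_l(K)$. By Lemma 4, with probability tending to one,
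$$cp\,\tilde\omega_j\le\mu_j\le C\Big(p\,\tilde\omega_j+\sum_{j'\ge j}\tilde\omega_{j'}\Big),\qquad j\le J+1.\tag{S.16}$$
Taking $L=L_p=o(n)$ in (S.15) gives $\tilde\omega_j\ge\omega_j/2$ for $j\le J+1$. By (S.3), $\nu_j(nM_Q)\ge cp\,\omega_j$ for these $j$.

**Step 3.** We prove the upper bound. For $j\le J+1$, let $\mathcal S_j=\{(i,l):\lambda_i\lambda_l\le\omega_j\}$. For each $i$, the least $l$ with $(i,l)\in\mathcal S_j$ is at most $L_p+1$. Condition 6(ii), applied separately to $i\le L_p$ and $i>L_p$, gives
$$\sup_i\sum_{l:(i,l)\in\mathcal S_j}\lambda_i\lambda_l\lesssim\omega_j,\qquad \sum_{\mathcal S_j}\lambda_i\lambda_l\lesssim L_p\omega_j,\qquad \sum_{i:(i,i)\in\mathcal S_j}\lambda_i^2\lesssim\omega_j.\tag{S.17}$$
Let $\Pi$ project onto $\mathcal C(Q)$, and put $m=\log p$. We claim that, uniformly in $j\le J+1$,
$$\Big\|\sum_{\mathcal S_j}\lambda_i\lambda_l(I-\Pi)E_iU_lU_l^{\rm T}E_i^{\rm T}(I-\Pi)\Big\|=O_{\rm p}(p\,\omega_j),\tag{S.18}$$
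$$\sum_{\mathcal S_j}\lambda_i\lambda_l\|\Pi E_iU_l\|_{\rm F}^2=O_{\rm p}(p\,\omega_j),\qquad \sum_{\mathcal S_j}\lambda_i\lambda_l\|F_iU_l\|_{\rm F}^2=O_{\rm p}(n\,\omega_j).\tag{S.19}$$
As before, it suffices to bound the $m$th moment norms for each $j$.

For (S.18), condition on the $U_l$, which are independent of the $(I-\Pi)E_i$. Consider the block-diagonal operator whose $i$th block is $\sum_{l:(i,l)\in\mathcal S_j}\lambda_i\lambda_lU_lU_l^{\rm T}$. On the event (S.15), it has norm $O(\omega_j)$ and trace $O(L_p\omega_j)$. Lemma 1(i) then gives the bound $C(p+L_p+m)\omega_j$.

For (S.19), each entry of $Q^{\rm T}E_iU_l$ or $F_iU_l$ has the form $n^{-1/2}\xi^{\rm T}D_k\xi'$, where $(\xi,\xi')$ is Gaussian with bounded covariance. By Lemma 1(iii), its centred $2m$th moment norm is $O(m^{1/2}+mn^{-1/2})=O(m^{1/2})$. Its mean vanishes for $i\ne l$. For $i=l$, the mean is $O(n^{-1/2})$ in the first case, by (S.1), and $O(n^{1/2})$ in the second. By (S.17), the two sums have $m$th moment norms $O(mL_p\omega_j)$ and $O\{(mL_p+n)\omega_j\}$. The assumption on $L_p$ gives (S.19).

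Let $\Gamma_i^{(k)}$ be the lag-$k$ autocovariance of the columns of $F_i$. By Condition 1(ii), $\sum_{i\le i_0}\sum_k\Gamma_i^{(k)}\Gamma_i^{(k){\rm T}}$ is nonsingular for some fixed $i_0$. For $i\le i_0$,
$$n^{-1/2}F_iU_i=\big(\Gamma_i^{(1)}A^{\rm T}Q,\dots,\Gamma_i^{(k_0)}A^{\rm T}Q\big)+o_{\rm p}(1),\qquad \|E_iU_i\|=O_{\rm p}(p^{1/2}).$$
Consequently, uniformly over unit vectors $x$ with $x^{\rm T}(AF_i+E_i)U_i=0$ for all $i\le i_0$,
$$\|A^{\rm T}x\|^2=O_{\rm p}(p/n).\tag{S.20}$$

Suppose that $\omega_j<\lambda_{i_0}^2$. The matrices $(AF_i+E_i)U_l$ with $(i,l)\notin\mathcal S_j$ have at most $j-1$ columns in total, and they include those with $i=l\le i_0$. For unit vectors $x$ orthogonal to all these columns, (S.14) and (S.18)–(S.20) give $x^{\rm T}nM_Qx=O_{\rm p}(p\,\omega_j)$, uniformly in $x$ and $j$. The Courant–Fischer theorem gives the upper bound for such $j$. For the remaining $j>r$ we have $\omega_j\ge\lambda_{i_0}^2$, and (S.13) suffices.

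Thus the ratio at $r$ is $\asymp_{\rm p}n^{-1}$, the earlier ratios are $\asymp_{\rm p}1$, and the smallest later ratio is $\asymp_{\rm p}\varrho_p$. $\square$

### S.1.4 Proof of Theorem 5

For $\gamma\le1$, Condition 3 holds and Theorems 1 and 2 apply. Assume from now on that $\gamma>1$. Then $a_{i+2}-a_i\ge(i+1)^{\gamma-1}\ge1$, so Condition 6(ii) holds.

**Step 1.** We treat $\hat r_1$. For $\alpha<1$, use Theorem 3(i). For $\alpha>1$, one of the two largest integers $i\le c_rp/(2n)$ satisfies $\lambda_{i+1}/\lambda_i\le\exp\{-c(p/n)^{\gamma-1}\}$. Theorem 3(ii) then applies.

**Step 2.** We treat $\hat r$ for $\alpha<2$. The number of pairs with $a_i+a_l\le x$ is of order $x^{2/\gamma}$. Hence $-\log\omega_{J+1}\asymp p^{\gamma/2}$ and $L_p\asymp p^{1/2}$, and Theorem 4 applies.

If $\gamma>2$, the pigeonhole principle gives $-\log\varrho_p\gtrsim p^{\gamma/2-1}$, so $n\varrho_p\to0$. If $\gamma<2$, Lemma 5(i) gives $\inf_p\varrho_p>0$ for almost every $\zeta$. Lemma 5(ii) gives the same conclusion for $\zeta=0$ and $\gamma\le3/2$.

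Now let $\zeta=0$ and $\gamma=2$. Kalmynin and Konyagin (2019) prove that the largest gap between consecutive sums of two squares not exceeding $x$ is at least $\{390/449-o(1)\}\log x$. Hence $\varrho_p\le p^{-390\tau/449+o(1)}$, and $n\varrho_p\to0$ when $\alpha\tau>449/390$.

**Step 3.** We treat $\hat r$ for $\alpha\ge2$. The bounds (S.15) and (S.16) do not use the assumption on $L_p$. We apply them with $L=\lfloor n/\log n\rfloor$. Together with (S.13), they give $\hat\nu_j\asymp_{\rm p}p/n$ for each fixed $j>r$. In particular, the ratio at $r$ is $\asymp_{\rm p}n^{-1}$.

Suppose first that $\gamma>\alpha/(\alpha-1)$, and put $i=\lfloor(J-r)/n\rfloor$. The matrices $A,E_1,\dots,E_i$ have at most $J$ columns in total. Restricting (S.14) to their orthogonal complement gives
$$\nu_{J+1}(M_Q)\le n^{-1}\|K\|\sum_{l>i}\lambda_l\|E_l\|_{\rm F}^2=O_{\rm p}\big[p\exp\{-c(p/n)^\gamma\}\big].$$
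There are fewer than $p$ ratios with $r<j\le J$. With probability tending to one, the smallest is therefore at most $\exp(-cp^{\gamma-1}n^{-\gamma})$. This is $o(n^{-1})$ because $\alpha(\gamma-1)>\gamma$. So $\hat r$ overestimates.

Suppose next that $\gamma<\alpha/(\alpha-1)$. Since $K$ has $n$ eigenvalues, Condition 6(ii) gives $\sum_{j'\ge j}\tilde\omega_{j'}\lesssim n\tilde\omega_j$. By (S.16), $\mu_j\asymp_{\rm p}p\,\tilde\omega_j$ uniformly in $j\le J+1$.

By (S.15), the list $\{\tilde\omega_j\}$ contains every product $\lambda_i\lambda_l$ with $l\le L$, up to a bounded factor, and $\tilde\omega_1\le C$. The pairs with $i\le\lceil p/L\rceil$ and $l\le L$ show that
$$\tilde\omega_{J+1}\ge\tfrac12e^{-\tau x_n},\qquad x_n=2(p/L+1)^\gamma.$$
Choose $\beta$ with $\gamma-1<\beta<1/(\alpha-1)$, so that $x_n^{\beta/\gamma}=o(L)$. By Lemma 5(i), for almost every $\zeta$ the sums $a_i+a_l$ with $l<L$ have gaps in $[0,2x_n]$ that are bounded uniformly in $n$. Hence $\max_{j\le J}\mu_j/\mu_{j+1}=O_{\rm p}(1)$.

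Now (S.3) with $s=r+q$ gives $\max_{r+q<j\le J}\hat\nu_j/\hat\nu_{j+1}=O_{\rm p}(1)$. The fixed indices $r<j\le r+q$ were covered at the start of this step. So $\hat r$ is consistent. $\square$

## S.2 Auxiliary lemmas

The first lemma collects known inequalities.

**Lemma 1.** *Let the matrix $\Xi$ and the vector $\xi$ have independent entries with mean zero, variance one and sub-Gaussian norm at most $C_0$. For deterministic $U,V,\Gamma$, and for $m\ge1$ and $x>0$:*

*(i) $|\,\|U\Xi V\|\,|_m\le C(\|U\|_{\rm F}\|V\|+\|U\|\|V\|_{\rm F}+m^{1/2}\|U\|\|V\|)$;*

*(ii) $|\,\|U\Xi V\|_{\rm F}|_m\le C(\|U\|_{\rm F}\|V\|_{\rm F}+m^{1/2}\|U\|\|V\|)$;*

*(iii) $\mathbb P(|\xi^{\rm T}\Gamma\xi-{\rm tr}\,\Gamma|>x)\le2\exp\{-c\min(x^2/\|\Gamma\|_{\rm F}^2,\ x/\|\Gamma\|)\}$;*

*(iv) if $\Xi$ is an $a\times b$ Gaussian matrix with $a\ge b$, then $\mathbb P\{s_b(\Xi)\le a^{1/2}-b^{1/2}-x\}\le e^{-x^2/2}$.*

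Part (i) is the sub-Gaussian Chevet inequality in its tail form (Vershynin, 2018, Sections 8.5–8.7). Parts (ii) and (iii) follow from Theorems 6.3.2 and 6.2.1 there. Part (iv) is in Davidson and Szarek (2001). Parts (i)–(iii) extend to countable arrays by truncation.

**Lemma 2.** *Under Condition 2, let $x\in\mathbb R^n$ and $y\in\mathbb R^p$ be jointly independent of $\{\Xi_i\}$. Let $e=\sum_iw_iE_i^{\rm T}y$ with deterministic $w_i$. If $\|x\|^2=O_{\rm p}(n)$ and $\varsigma^2:=\sum_iw_i^2y^{\rm T}\Sigma_iy=O_{\rm p}(1)$, then*
$$n^{-1}\|H(x+e)\|^2\ge n^{-1}\|Hx\|^2+c_0\varsigma^2-o_{\rm p}(1).$$

*Proof.* Given $(x,y)$, the vector $e$ is linear in independent variables with bounded fourth moments. Its covariance lies between $c_0\varsigma^2I_n$ and $C_0\varsigma^2I_n$. So $e^{\rm T}He$ has mean at least $c_0\varsigma^2(n-1)$ and variance $O(n\varsigma^4)$. The cross term $x^{\rm T}He$ has mean zero and variance $O(\varsigma^2\|x\|^2)$. Chebyshev's inequality completes the proof. $\square$

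The third lemma is deterministic. It shows that a perturbation containing a new direction creates a singular value at its own scale.

**Lemma 3.** *Let $B,B'$ be operators from a Euclidean space to a Hilbert space, and let $\Delta>0$ and $\eta\in(0,1]$. Let $j$ be the number of singular values of $B'$ that exceed $8\Delta/\eta$, and let $P$ project onto the span of its other right singular vectors. Suppose that $\|B-B'\|\le\Delta$, and that some $h$ satisfies $\|h\|\le\Delta$, $\|Ph\|\ge\eta\Delta$ and $\|Bx\|\ge|h^{\rm T}x|$ for all $x$. Then*
$$\eta\Delta/2\le s_{j+1}(B)\le9\Delta/\eta.$$

*Proof.* The upper bound is Weyl's inequality. For the lower bound, take a unit vector $x=x_1+x_2$ in the $(j+1)$-dimensional space $\ker P\oplus{\rm span}(Ph)$. If $\|x_1\|\ge\eta/4$, then
$$\|Bx\|\ge\|B'x\|-\Delta\ge(8\Delta/\eta)\|x_1\|-\Delta\ge\Delta.$$
Otherwise $\|x_2\|\ge3/4$, and
$$\|Bx\|\ge|h^{\rm T}x_2|-|h^{\rm T}x_1|\ge3\eta\Delta/4-\eta\Delta/4=\eta\Delta/2.$$
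The Courant–Fischer theorem gives the claim. $\square$

The fourth lemma is a standard comparison. Closely related bounds appear in Bartlett et al. (2020).

**Lemma 4.** *Let $g_1,g_2,\dots$ be independent standard Gaussian vectors of dimension $p-O(1)$, and let $w_1\ge w_2\ge\dots\ge0$ be summable. With probability tending to one, uniformly in the choice of weights,*
$$cp\,w_j\le\nu_j\Big(\sum_iw_ig_ig_i^{\rm T}\Big)\le C\Big(p\,w_j+\sum_{i\ge j}w_i\Big)\quad\text{for all }j\le J+1.$$

*Proof.* The $j$th eigenvalue is at least $w_js_{J+1}^2(g_1,\dots,g_{J+1})$, and Lemma 1(iv) applies because $c_r<1$. It is at most $\|\sum_{i\ge j}w_ig_ig_i^{\rm T}\|$. Bound this norm by Lemma 1(i) with $m=\log p$, Markov's inequality and a union bound over $j$. $\square$

The last lemma concerns the sumset. Part (i) uses the probabilistic method of Erdős (1956) for additive bases. The exponent $3/2$ in part (ii) also appears in the related problem studied by Konyagin (2003).

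**Lemma 5.** *Let $a_i$ be as in (4), with $1<\gamma<2$.*

*(i) Let $\gamma-1<\beta<1$. For almost every $\zeta$ and all sufficiently large integers $x$, the interval $[x,x+1)$ contains a sum $a_i+a_l$ with $l\le x^{\beta/\gamma}$.*

*(ii) If $\zeta=0$ and $\gamma\le3/2$, the set $\{a_i+a_l\}$ has bounded gaps.*

*Proof.* (i) Let the $\zeta_i$ be independent and uniform. Put $y=x^{1/\gamma}$, and condition on $\zeta_l$ for $l\le y^\beta$. For even $l\le y^\beta$, consider the intervals
$$\big[(x-a_l)^{1/\gamma},\ (x+1-a_l)^{1/\gamma}\big).$$
They are disjoint because $a_{l+2}-a_l\ge1$. For large $x$ they lie in $[y/2,2y]$, and each has length at least $cy^{1-\gamma}$. Their union $\mathcal F$ thus has measure $|\mathcal F|\ge cy^{\beta+1-\gamma}$.

The points $i+\zeta_i$ that can fall in $\mathcal F$ are independent of the conditioning. The probability that none does is
$$\prod_i\big\{1-|\mathcal F\cap[i,i+1)|\big\}\le e^{-|\mathcal F|}.$$
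This is summable over $x$, and the Borel–Cantelli lemma proves (i).

(ii) For large $i$, put $f(h)=(i+h)^\gamma+(i-h)^\gamma$. Then $f(0)=2i^\gamma$, $f'(0)=0$, and $f''\asymp i^{\gamma-2}$ on $[0,i/2]$. With $h_0=\lceil Ci^{1/2}\rceil$ and $C$ large, we have $f(h_0)\ge2(i+1)^\gamma$. For $0\le h<h_0$,
$$f(h+1)-f(h)=O(i^{\gamma-3/2})=O(1).$$
The sums $f(0),\dots,f(h_0)$ therefore cross $[2i^\gamma,2(i+1)^\gamma]$ in bounded steps. $\square$
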